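# On the Critical Dimension for the Optimality of Adam under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam, AdamW and their blockwise form Adam-mini converge at the rate $T^{-(p-1)/(3p-2)}$ when the gradient noise has a finite $p$th moment. The known optimality theorem for this rate needs a dimension that grows polynomially with the inverse accuracy and also stays below a burn-in limit. We determine, up to an additive constant, the dimensions in which the rate is optimal. Let $q=p/(p-1)$. If $d\ge 2q+2\sqrt q+6$, Adam-mini is minimax optimal for every partition and every sufficiently small accuracy, with constants independent of $d$. If $d<2q+2\sqrt q+1$, another method beats the rate by a polynomial factor. In particular, the finite-variance complexity $\varepsilon^{-4}$ can be improved in every dimension up to seven.

## 1 Introduction

Adam (Kingma & Ba, 2015) and AdamW (Loshchilov & Hutter, 2019) are routinely run on gradients with heavy-tailed noise (Zhang et al., 2020). Motivated by a question of Yu et al. (2026), Anonymous (2027) analyzed both through Adam-mini (Zhang et al., 2025). For initial gap $\Delta$, smoothness $L$, noise level $\sigma$ and accuracy $\varepsilon$, put

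$$q=\frac p{p-1},\qquad R_\varepsilon=\frac{\Delta L}{\varepsilon^2},\qquad Q_\varepsilon=\Big(\frac\sigma\varepsilon\Big)^q .$$

Theorem 6 of that paper shows that Adam-mini attains the minimax complexity $\Theta(R_\varepsilon Q_\varepsilon)$. Its hypotheses require

$$R_\varepsilon\log(2+R_\varepsilon Q_\varepsilon)\ \lesssim\ d\ \lesssim\ d_{\min}Q_\varepsilon^2, \tag{1}$$

where $d_{\min}$ is the smallest block size. The left inequality fails for every fixed $d$ as $\varepsilon\to0$. The lower bound that remains, their Proposition E.1, is only $\widetilde\Omega(dQ_\varepsilon)$.

> **Question.** In which dimensions is the heavy-tailed rate of Adam minimax optimal?

We show that the answer changes within an additive constant of

$$d_p:=2q+2\sqrt q .$$

The contributions are as follows.

- We prove the Adam-mini upper bound, with bias correction and weight decay, without a geometric burn-in or a logarithmic transient (Theorem 1).
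- For $d<d_p+1$, we give a method that is polynomially faster than $R_\varepsilon Q_\varepsilon$ (Theorem 2).
- For $d\ge d_p+6$, we prove an $\Omega(R_\varepsilon Q_\varepsilon)$ lower bound against all randomized methods (Theorem 3).

Thus (1) can be replaced by $d\ge d_p+6$, and this threshold cannot be lowered by more than five (Theorem 4).

**Table 1: The two regimes.**

| $p$ | Adam's complexity | Can be beaten if | Is optimal if |
|---|---|---|---|
| $2$ | $\varepsilon^{-4}$ | $d\le7$ | $d\ge13$ |
| $3/2$ | $\varepsilon^{-5}$ | $d\le10$ | $d\ge16$ |
| $5/4$ | $\varepsilon^{-7}$ | $d\le15$ | $d\ge21$ |
| $11/10$ | $\varepsilon^{-13}$ | $d\le29$ | $d\ge35$ |

## 2 Problem Setting and Adam-mini Framework

**Notation.** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $\mathbb E_{t-1}$ conditions on the history before step $t$. Symbols introduced in an appendix are local to it. We use the assumptions of Anonymous (2027) with batch size one.

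**Assumption 1 (Initial gap).** $F:\mathbb R^d\to\mathbb R$ satisfies $F(x_1)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (Heavy-tailed noise).** For some $p\in(1,2]$, we have $\mathbb E_{t-1}g_t=\nabla F(x_t)$ and $\mathbb E_{t-1}\|g_t-\nabla F(x_t)\|^p\le\sigma^p$.

### 2.1 Adam-mini

Let $\mathcal P$ partition the coordinates into blocks of sizes $d_j$. Starting from $m_0=0$ and $v_0=0$, the method computes

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t^{(j)}=\beta_2v_{t-1}^{(j)}+(1-\beta_2)\|g_t^{(j)}\|^2/d_j,$$

$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad x_{t+1}^{(j)}=(1-\eta\lambda)x_t^{(j)}-\frac{\eta\,\hat m_t^{(j)}}{\sqrt{\hat v_t^{(j)}}+\epsilon_{\rm bc}} .$$

Singleton blocks give AdamW, and one block gives Adam-Norm.

### 2.2 Block Geometry and Oracle Model

Following Xie et al. (2025) and Anonymous (2027), define the dual norms

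$$\|u\|_{\mathcal P}=\max_j\sqrt{d/d_j}\,\|u^{(j)}\|,\qquad \mathsf S_{\mathcal P}(g)=\sum_j\sqrt{d_j/d}\,\|g^{(j)}\| .$$

They satisfy $\|g\|_1/\sqrt d\le\mathsf S_{\mathcal P}(g)\le\|g\|\le\|g\|_{\mathcal P}$.

An instance consists of an objective satisfying Assumptions 1 and 2 with $x_1=0$, and an oracle $\mathsf O(x,\zeta)$ satisfying Assumption 3 at every $x$. Each call uses a fresh seed $\zeta$. Let $N^*(\varepsilon;\mathcal P)$ be the least number of calls with which some randomized method ensures $\mathbb E\,\mathsf S_{\mathcal P}(\nabla F(\hat x))\le\varepsilon$ on every instance.

## 3 Upper Bounds

The proofs are in Appendices A and B.

### 3.1 Convergence of Adam-mini in Every Dimension

**Theorem 1.** There are universal constants $c_0,\rho_0,C>0$ with the following property. Suppose Assumptions 1 to 3 hold and $0<\nu\le\sqrt{\Delta L}$. Put $\rho=\min\{\rho_0,(\nu/\sigma)^q\}$, let $T\ge\Delta L/(\rho\nu^2)$, and choose

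$$\beta_2=1-\rho,\qquad \beta_2^2\le\beta_1\le\beta_2,\qquad \eta=\frac{c_0\nu\sqrt\rho}{L\sqrt d},\qquad \epsilon_{\rm bc}=\frac{\nu}{\sqrt{\rho d}},$$

$$0\le\lambda\le\frac{\sqrt\rho}{\|x_1\|_{\mathcal P}/\sqrt d+\sqrt2\,\eta T}.$$

Then, for every dimension and partition,

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathsf S_{\mathcal P}(\nabla F(x_t))\le C\nu .$$

**Remark 1 (Rate).** The condition on $T$ is equivalent to

$$\nu\ge\max\Big\{\sqrt{\Delta L/(\rho_0T)},\ (\Delta L\sigma^q/T)^{\frac{p-1}{3p-2}}\Big\}.$$

This recovers the rate of Anonymous (2027, Theorem 3). The hypothesis $\sqrt{d/d_{\min}}(1-\beta_2)\le1/8$ and the transient factor $\mathfrak r_T$ of that theorem are no longer needed.

### 3.2 A Faster Method below the Critical Dimension

**Theorem 2.** If $d<d_p+1$, there is $\delta=\delta(p,d)>0$ with the following property. For fixed $\Delta,L,\sigma>0$ and $\varepsilon\to0$, a randomized method ensures $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on every instance with $O(\varepsilon^{\delta}R_\varepsilon Q_\varepsilon)$ calls.

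**Remark 2 (Proof idea).** Comparing $F$ at $N$ points of a cube has a cost that scales as $N^{1-q/d}$, because nearby points share line integrals. After a random search, the region below the best sample has small volume. A later search in a smaller cube can then discard most samples using cheap, coarse comparisons, so it can sample more densely. The gains accumulate across scales when $\sqrt{d-q}-\sqrt q<1$, which is the condition $d<d_p+1$.

## 4 Lower Bounds and Optimality

**Theorem 3.** There is $c_p>0$ such that, for every $d\ge d_p+6$, every partition and every $0<\varepsilon\le c_p\min\{\sigma,\sqrt{\Delta L}\}$,

$$N^*(\varepsilon;\mathcal P)\ge c_pR_\varepsilon Q_\varepsilon .$$

The proof is in Appendix C. The hard objective decreases along a random path surrounded by wells at many scales. A well is usually wide, so its walls are shallow and hard to detect through the noise. Before it moves, it narrows around a point that only the next finer scale reveals. All scales reuse the same coordinates.

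**Theorem 4 (Critical dimension).** Fix any partition.

1. If $d\ge d_p+6$ and $\varepsilon\le c_p\min\{\sigma,\sqrt{\Delta L}\}$, then
$$N^*(\varepsilon;\mathcal P)=\Theta\Big(\Delta L\,\sigma^{\frac p{p-1}}\varepsilon^{-\frac{3p-2}{p-1}}\Big).$$
The constants depend only on $p$, and Adam-mini attains the bound.
2. If $d<d_p+1$ and $\Delta,L,\sigma$ are fixed, then $N^*(\varepsilon;\mathcal P)=O\big(\varepsilon^{-\frac{3p-2}{p-1}+\delta}\big)$ for some $\delta>0$.

*Proof.* For part 1, apply Theorem 1 with $\nu=\varepsilon/C$, return a uniformly random iterate, and use Theorem 3. Part 2 follows from Theorem 2 and $\mathsf S_{\mathcal P}\le\|\cdot\|$. ∎

## 5 Implications for AdamW and Muon

Taking singleton blocks in Theorem 4 and solving for $\varepsilon$ gives the following.

**Corollary 5.** Let $d\ge d_p+6$ and $T\ge C_p\max\{\Delta L/\sigma^2,(\sigma^2/(\Delta L))^{q/2}\}$. The minimax value of $\mathbb E\|\nabla F(\hat x)\|_1$ after $T$ calls is $\Theta\big(\sqrt d\,(\Delta L\sigma^q/T)^{1/(q+2)}\big)$, and AdamW attains it.

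The corresponding result of Anonymous (2027, Corollary 7), stated for $p=2$, needs $d\gtrsim\sqrt{\Delta LT}\log(2+T)/\sigma$.

Their comparison with Muon also extends. Let the smaller side of a matrix variable be $r\ge d_p+6$. Placing the hard instance on the diagonal, as in their Theorem 13, gives an $\Omega(R_\varepsilon Q_\varepsilon)$ bound for the criterion $\|\cdot\|_*/\sqrt r$. Their Corollary 12 gives $O(R_\varepsilon Q_\varepsilon)$ for Muon when $\varepsilon\le c_p\min\{\sigma,\sqrt{\Delta L}\}$. So both methods are optimal in their own criteria at a fixed matrix size.

## 6 Related Work

The closest work is Anonymous (2027). Appendix A builds on its core–tail decomposition and self-normalization argument. We change the tail event so that it no longer involves the true gradient, which removes the burn-in. Kim & Fan (2026) obtain the same exponent with coordinatewise stabilizers under coordinatewise assumptions. Jin et al. (2026) find slower sharp rates for $p<2$ when $\beta_2=1-1/T$.

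The high-dimensional lower bounds are due to Carmon et al. (2020), Arjevani et al. (2023) and Zhang et al. (2020). The last two use oracles that rarely reveal the gradient, and we adapt this device.

Low dimensions with exact oracles were studied by Vavasis (1993), Bubeck & Mikulincer (2020), Chewi et al. (2023) and Hollender & Zampetakis (2023). Two recent preprints, arXiv:2612.39689 and arXiv:2612.42959, prove that gradient descent is optimal in fixed dimension, the first for all $d\ge7$. The second uses a recursive construction with thin hidden passages, an idea that Appendix C shares. With noise, the cost of detecting a wall depends on its slope, and this shifts the threshold. We know of no earlier result that locates the threshold as a function of $p$.

Hidden paths and random sampling before descent go back to Aldous (1983). Appendix B also uses successive elimination (Even-Dar et al., 2006) and the cone ordering of Ekeland (1974). Ou & Wang (2026) use stochastic line integrals in fixed dimension for Polyak–Łojasiewicz objectives.

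## 7 Conclusion

The critical dimension for Adam's heavy-tailed rate is $2q+2\sqrt q+O(1)$. Five dimensions remain undecided for each $p$. The constants $c_p$ and $\delta$ from our proofs are very small, and the method of Theorem 2 is not meant for practical use. As in the earlier analysis, the tuning of Adam uses the problem parameters and a large stabilizer.

## References

- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Anonymous. On the optimality of Adam under heavy-tailed noise. ICLR 2027 submission.
- Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
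- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.
- R. Jin, H. Zhou, X. Bai, Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.
- J. Kim, C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- I. Loshchilov, F. Hutter. Decoupled weight decay regularization. ICLR, 2019.
- W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.
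- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. ICLR, 2025.
- D. Yu et al. Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676, 2026.
- J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020.
- Y. Zhang et al. Adam-mini: Use fewer learning rates to gain more. ICLR, 2025.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

## A Proof of the Upper Bound in Section 3.1

Put $\beta=\beta_2$, $h=\eta\sqrt d$ and $E=\nu/\sqrt\rho$, so that $Lh=c_0\rho E$. Write $\nabla_t=\nabla F(x_t)$, $\xi_t=g_t-\nabla_t$ and $S_t=\mathsf S_{\mathcal P}(\nabla_t)$. We take $c_0,\rho_0\le1/2$. Until they are fixed in Appendix A.4, $C$ denotes universal constants independent of both.

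### A.1 Bounds on the Updates

Let $P_t$ divide block $j$ by $D_t^{(j)}=(d\hat v_t^{(j)})^{1/2}+E$, and put $|z|_t^2=\langle z,P_tz\rangle$. Then

$$x_{t+1}=x_t-hu_t,\qquad u_t=P_t\hat m_t+\lambda x_t/\sqrt d .$$

The weights of sample $s$ in $\hat m_t$ and $\hat v_t$ are

$$\alpha_{t,s}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t}\le2\gamma_{t,s},\qquad \gamma_{t,s}=\frac{\rho\beta^{t-s}}{1-\beta^t}\le\Big(\rho+\frac1t\Big)\beta^{t-s}.$$

The first bound uses $\beta^2\le\beta_1\le\beta$, and the second uses Bernoulli's inequality. For any index set $A$, blockwise Cauchy–Schwarz gives

$$\Big\|P_t\sum_{s\in A}\alpha_{t,s}g_s\Big\|_{\mathcal P}^2\le\sum_{s\in A}\frac{\alpha_{t,s}^2}{\gamma_{t,s}}\le2\sum_{s\in A}\alpha_{t,s}. \tag{2}$$

Hence $\|P_t\hat m_t\|_{\mathcal P}\le\sqrt2$. Since $\eta\lambda\le1$, we get $\|x_t\|_{\mathcal P}\le\|x_1\|_{\mathcal P}+\sqrt2hT$ and $\|\lambda x_t/\sqrt d\|_{\mathcal P}\le\sqrt\rho$. In particular, the iterates are bounded, so all terms absorbed below are finite.

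### A.2 Core and Tail Decomposition

Let $I_s=\mathbf 1\{\|\xi_s\|>\nu/\rho\}$. Since $\sigma^p\le\nu^p\rho^{1-p}$,

$$\mathbb E_{s-1}I_s\le\rho,\qquad \mathbb E_{s-1}I_s\|\xi_s\|\le\nu,\qquad \mathbb E_{s-1}(1-I_s)\|\xi_s\|^2\le E^2. \tag{3}$$

Define

$$\kappa_t=\sum_s\alpha_{t,s}I_s,\qquad \tilde m_t=\sum_s\alpha_{t,s}(1-I_s)g_s,\qquad n_t=\sum_s\alpha_{t,s}(1-I_s)\xi_s .$$

The conditional mean of $(1-I_s)\xi_s$ has norm at most $\nu$. Martingale orthogonality, (2) and (3) give

$$\mathbb E\kappa_t\le\rho,\qquad \mathbb E\|n_t\|^2\le CE^2(\rho+1/t),\qquad \|u_t-P_t\tilde m_t\|_{\mathcal P}\le\sqrt{2\kappa_t}+\sqrt\rho . \tag{4}$$

**The initial steps.** Let $t_0=\lfloor1/\rho\rfloor\le T$ and $X=Lh\sum_{t\le t_0}\|u_t\|$. All gradients up to time $t_0$ have norm at most $\|\nabla_1\|+X$. Therefore

$$X\le c_0(\|\nabla_1\|+X)+c_0\rho E\sum_{t\le t_0}\big(\|n_t\|/E+\sqrt{2\kappa_t}+\sqrt\rho\big).$$

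By (4), the sum has $L^2$ norm at most $C/\sqrt\rho$. As $\|\nabla_1\|^2\le2\Delta L$ and $\nu^2\le\Delta L$, we obtain $\mathbb EX^2\le C\Delta L$. Smoothness then gives

$$\mathbb EF(x_{t_0+1})-\inf F\le C\Delta,\qquad \sum_{t\le t_0}\mathbb ES_t\le C\sqrt{\Delta L}/\rho\le CT\nu . \tag{5}$$

### A.3 Drift and the Tail Contribution

From now on $t>t_0$, so $\alpha_{t,s}\le2\gamma_{t,s}\le4\rho\beta^{t-s}$. Put $\Lambda_t=Lh\sum_{k<t}\beta^{(t-k)/4}\|u_k\|$. Then

$$\|\nabla_t-\nabla_s\|\le\beta^{-(t-s)/4}\Lambda_t\qquad(s\le t). \tag{6}$$

Write $\Sigma'$ for $\sum_{t_0<t\le T}\mathbb E$, and set

$$\mathcal B=T\rho E,\quad \mathcal H=\sum_{t\le T}\mathbb ES_t,\quad \mathcal U=E\,\Sigma'\|u_t\|^2,\quad \mathcal L=\Sigma'\Lambda_t^2/E,\quad \mathcal K=\Sigma'\sqrt{\kappa_t}S_t .$$

The terms $k\le t_0$ contribute at most $\beta^{(t-t_0)/4}X$ to $\Lambda_t$. For the other terms, apply Young's convolution inequality with a kernel of mass at most $4/\rho$. Since $\Delta L/\rho\le E\mathcal B$,

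$$\mathcal L\le C\mathcal B+Cc_0^2\,\mathcal U. \tag{7}$$

Let $Z_t=\sum_s\alpha_{t,s}I_sS_s$ and $\kappa_t'=\sum_s\alpha_{t,s}I_s\beta^{-(t-s)/2}$. By (6) and Cauchy–Schwarz, $\kappa_tS_t\le Z_t+\sqrt{\kappa_t\kappa_t'}\Lambda_t$. Multiply by $S_t$ and solve the quadratic inequality in $\sqrt{\kappa_t}S_t$:

$$\sqrt{\kappa_t}S_t\le\sqrt{S_tZ_t}+\sqrt{\kappa_t'}\Lambda_t\le\sqrt\rho S_t+Z_t/\sqrt\rho+E\kappa_t'+\Lambda_t^2/E .$$

By (3), $\mathbb E\kappa_t'\le C\rho$ and $\mathbb EZ_t\le\rho\sum_s\alpha_{t,s}\mathbb ES_s$. Also $\sum_{t>t_0}\alpha_{t,s}\le4$. Thus

$$\mathcal K\le5\sqrt\rho\,\mathcal H+C\mathcal B+\mathcal L. \tag{8}$$

### A.4 Descent and Proof of Theorem 1

Let $J_t=\mathbf 1\{\kappa_t\le1/2\}$ and $r_t=u_t-J_tP_t\tilde m_t$. By (2) and (4), $\|r_t\|_{\mathcal P}\le2\sqrt{\kappa_t}+\sqrt\rho$.

Write $\tilde m_t=(1-\kappa_t)\nabla_t+e_t$. By (6), $\|e_t\|\le\|n_t\|+C\Lambda_t$. When $J_t=1$, polarization gives

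$$\langle\nabla_t,P_t\tilde m_t\rangle\ge\tfrac14|\nabla_t|_t^2+\tfrac12|\tilde m_t|_t^2-\|e_t\|^2/E .$$

Since $E\|u_t\|^2\le2J_t|\tilde m_t|_t^2+2E\|r_t\|^2$, we always have

$$\langle\nabla_t,u_t\rangle\ge\tfrac14J_t|\nabla_t|_t^2+\tfrac E4\|u_t\|^2-\tfrac E2\|r_t\|^2-\|e_t\|^2/E-(2\sqrt{\kappa_t}+\sqrt\rho)S_t .$$

Put $\mathcal A=\Sigma'J_t|\nabla_t|_t^2$. Sum the smoothness inequality over $t>t_0$, using (5) and $\Delta/h\le\mathcal B/c_0$. This yields

$$\tfrac14\mathcal A+(\tfrac14-c_0)\mathcal U\le C\big(\mathcal B/c_0+\mathcal L+\mathcal K+\sqrt\rho\,\mathcal H\big).$$

Insert (7) and (8), and fix $c_0$ small enough to absorb $\mathcal U$. For a universal $C_1\ge1$ independent of $\rho_0$,

$$\mathcal A+\mathcal L+\mathcal K\le C_1(\mathcal B+\sqrt\rho\,\mathcal H). \tag{9}$$

It remains to bound the denominators. Let $\bar D_t=\sum_j(d_j/d)D_t^{(j)}$. Minkowski's inequality, Cauchy–Schwarz over blocks and (6) give

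$$\bar D_t\le E+S_t+2\Lambda_t+\Big(\sum_s\gamma_{t,s}\|\xi_s\|^2\Big)^{1/2}.$$

By (3), the last term has mean at most $E+\nu\sum_s\sqrt{\gamma_{t,s}}\le4E$. Hence $\Sigma'\bar D_t\le6TE+\Sigma'S_t+\mathcal L$.

For $0<a\le1$, blockwise AM–GM and $1-J_t\le\sqrt{2\kappa_t}$ give

$$2aS_t\le J_t|\nabla_t|_t^2+a^2\bar D_t+3\sqrt{\kappa_t}S_t .$$

With (9), this implies $a\Sigma'S_t\le3C_1(\mathcal B+\sqrt\rho\,\mathcal H)+6a^2TE$. Take $\rho_0=(6C_1)^{-2}$ and $a=6C_1\sqrt\rho$. Then $\Sigma'S_t\le\mathcal H/2+CT\nu$, and (5) gives $\mathcal H\le CT\nu$. ∎

## B Proof of the Upper Bound in Section 3.2

Adding inactive coordinates if necessary, assume $q\le d<d_p+1$. Rescale to $f(x)=L\varepsilon^{-2}F(\varepsilon x/L)$. This function is $1$-smooth, its gap is at most $R=R_\varepsilon$, and its noise level is $\varsigma=\sigma/\varepsilon$. Put $Q=\varsigma^q$. The goal is $\mathbb E\|\nabla f(\hat x)\|\le1$.

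Here $\widetilde O$ hides powers of $\log(1/\varepsilon)$ and constants depending on $p,d,\Delta,L,\sigma$. Each random statement below is made to fail with probability at most $\varepsilon^A$, for a large constant $A$. We argue on the event that none fails and treat failures at the end.

### B.1 Comparing Function Values

We use the median-of-means bound (Bubeck et al., 2013). If a real variable satisfies $\mathbb E|Z-\mathbb EZ|^p\le s^p$, then $O((1+(s/a)^q)\log(2/\delta))$ independent copies suffice to estimate $\mathbb EZ$ within $a$ with probability $1-\delta$.

**Lemma B.1.** Let $X\subset x+[-2h,2h]^d$, where $h,|X|=O(1/\varepsilon)$. All differences $f(y)-f(x)$, $y\in X$, can be estimated within $a$ using

$$\widetilde O\big(|X|+Q|X|^{1-q/d}(h/a)^q\big)\text{ calls}.$$

*Proof.* For $U$ uniform on $[0,1]$, the variable $\langle\mathsf O(v+U(u-v),\zeta),u-v\rangle$ has mean $f(u)-f(v)$. Its centered $L^p$ norm is at most $\|u-v\|(\varsigma+\|u-v\|)$, which is $O(\varsigma\|u-v\|)$ inside the cube.

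Subdivide the cube dyadically for $n=\lceil d^{-1}\log_2|X|\rceil$ generations. Link each cell center to its parent's center, and each $y\in X$ to the center of its smallest cell. Generation $i$ has $O(2^{id})$ links of length $O(2^{-i}h)$, counting the final links in generation $n$.

Estimate each link within $a/(n+1)$ and add along the tree. The cost is $\widetilde O\big(\sum_{i\le n}2^{id}(1+Q2^{-iq}(h/a)^q)\big)$. This gives the claim because $d\ge q$. ∎

Define

$$\Psi(x,y)=f(y)-f(x)+\|y-x\|/8,\qquad\text{so that}\qquad \Psi(x,z)\le\Psi(x,y)+\Psi(y,z).$$

A *descent step* computes an estimate $\hat g$ of the gradient within $1/8$, at cost $\widetilde O(Q)$. If $\|\hat g\|\le5/8$, the whole method stops and returns the current point, where $\|\nabla f\|\le3/4$. Otherwise it moves a distance $1/2$ along $-\hat g$. Then $f$ falls by at least $1/8$, so the step has $\Psi\le-1/16$.

### B.2 The Method

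By assumption, $\chi:=(\sqrt{d-q}-\sqrt q)_+^2<1$. Choose integers $I$ and $k_0$ with

$$\gamma:=\frac2{3I}\le\frac{1-\chi}{2d},\qquad k_0\ge\frac{2(2q+1)}{1-\chi}.$$

Put $K=4^Ik_0$, $\omega=\varepsilon^{-1/(dK)}$ and $h_k=\omega^k$. For the *levels* $k_0\le k\le K$, set

$$\theta_k=\gamma\lfloor\log_4(K/k)\rfloor,\qquad u_k=\theta_kk,\qquad N_k=\lceil\omega^{du_k}\rceil .$$

Note that $\theta_{k_0}=2/3$. Put $u_{K+1}=0$.

The method keeps a current point $x$, initially $0$. Level $k$ is *valid* if it has an anchor $z_k$ with $\|x-z_k\|\le h_k$. The method repeatedly *refreshes* the highest invalid level $k$, as follows.

1. Set $z_k=x$. Draw a set $X$ of $N_k$ independent uniform points from $\mathcal C_k=z_k+[-2h_k,2h_k]^d$.
2. For $j=K,K-1,\dots,k$, estimate $\Psi(z_k,y)$ within $h_{j-1}/2$ for all remaining $y$. Discard those whose estimate exceeds $h_{j-1}/2$.
3. Move to the point with the smallest final estimate among the survivors and $z_k$, whose estimate is $0$.
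4. Take $\lceil48h_{k-1}\rceil$ descent steps.

**Lemma B.2.** Each completed refresh is a move with $\Psi<0$. Between refreshes, every level $k$ that has an anchor satisfies

$$\operatorname{vol}\{y\in\mathcal C_k:\Psi(x,y)\le h_{k-1}\}=\widetilde O\big(\omega^{d(k-u_k)}\big). \tag{10}$$

*Proof.* Let $\psi\le0$ be the minimum of $\Psi(z_k,\cdot)$ over $X\cup\{z_k\}$. Points with $\Psi(z_k,y)\le0$ are never discarded. Step 3 therefore reaches a value at most $\psi+h_{k-1}$, and after step 4,

$$\Psi(z_k,x)\le\psi-2h_{k-1}<0 .$$

By the triangle inequality, refreshes of other levels preserve this bound. So each $y$ in the set (10) has $\Psi(z_k,y)<\psi$.

The points lying strictly below all $N_k$ samples occupy more than a fraction $v$ of $\mathcal C_k$ with probability at most $(1-v)^{N_k}$. Take $v=\min\{1,A\log(1/\varepsilon)/N_k\}$. ∎

**Lemma B.3.** Refreshing level $k$ costs $\widetilde O(Qh_{k-1})$ calls.

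*Proof.* Step 4 has this cost. Consider stage $j$ of step 2, and put $i=j+1-k$.

If $j<K$, level $j+1$ is valid, so $\mathcal C_k\subset\mathcal C_{j+1}$. The survivors of stage $j+1$ lie in the set (10) for that level. This set was determined before $X$ was drawn. By the Chernoff bound, and since there are only $N_k$ samples, the input to stage $j$ has size $\widetilde O(\omega^{dv})$, where

$$v=\big(u_k-(u_{k+i}-i)_+\big)_+ .$$

This also holds for $j=K$. Since $N_k=O(Q)$, Lemma B.1 bounds the cost of the stage by $\widetilde O(Q+Q\omega^e)$, where

$$e=(d-q)v-qi+2q .$$

We show that $e\le k-1$. If $\theta_k=0$, then $e\le2q\le k-1$. Otherwise $4k\le K$. Put

$$\theta=\theta_k-\gamma\in[0,2/3),\qquad i^*=\frac{\theta k}{1-\theta}\le2k,\qquad i'=\min\{i,i^*\}.$$

If $i\le i^*$, then $\theta_{k+i}\ge\theta$, so $v\le\gamma k+(1-\theta)i$. If $i>i^*$, then $v\le u_k=\gamma k+(1-\theta)i^*$. In both cases,

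$$e\le d\gamma k+2q+\big[(d-q)(1-\theta)-q\big]i' .$$

If the bracket is positive, then $d>2q$, and AM–GM bounds the last term by

$$\big[(d-q)(1-\theta)-q\big]i^*=k\Big[d-(d-q)(1-\theta)-\frac q{1-\theta}\Big]\le k\big(d-2\sqrt{q(d-q)}\big)=\chi k .$$

Thus $e\le(d\gamma+\chi)k+2q\le k-1$. ∎

### B.3 Proof of Theorem 2

For small $\varepsilon$, level $k_0$ is never valid between refreshes. If it were, the half-ball

$$\{y:\|y-x\|^2\le h_{k_0-1},\ \langle\nabla f(x),y-x\rangle\le0\}$$

would lie in the set (10), by smoothness. Its volume is of order $\omega^{d(k_0-1)/2}$, whereas (10) allows only $\widetilde O(\omega^{dk_0/3})$. This is impossible because $k_0>3$. The method therefore continues until a descent step stops it.

Successive anchors of level $k$ are more than $h_k$ apart. By Lemma B.2, $f$ falls by at least $h_k/8$ between them. Hence level $k$ is refreshed at most $1+8R/h_k$ times. Since $h_K=O(R)$, Lemma B.3 bounds the total cost by $\widetilde O(RQ/\omega)$.

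To handle failures, stop if the number of calls or refreshes exceeds these bounds. Each refresh moves a distance $O(h_K)$. So the output gradient, and the number of random statements used, are always bounded by fixed powers of $1/\varepsilon$. For large $A$, failures contribute at most $1/4$ to $\mathbb E\|\nabla f(\hat x)\|$. The theorem follows with $\delta=1/(2dK)$. ∎

## C Proof of the Lower Bound

Here $c,C>0$ depend only on $p$. We write points as $x=(t,y)\in\mathbb R\times\mathbb R^m$ and call $t$ *time*. Let $R,Q\ge1$ be parameters.

### C.1 Constructing the Hard Instance

**Scales.** Put $m=\lceil d_p+5\rceil$ and $b=1+1/(\sqrt q+3)$. Then

$$b^3<2,\qquad (q+1)b+\frac{m-q}b<m,\qquad 1+\frac{(m+q)b}2<\frac mb . \tag{11}$$

The first inequality holds because $b<1.23$. The second is equivalent to $m>d_p+2+10/(\sqrt q+3)$. With $s=\sqrt q\ge\sqrt2$, the third is equivalent to

$$m(s^2+4s+2)>s^4+8s^3+18s^2+14s+24 .$$

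At $m=2s^2+2s+5$, the difference of the two sides is $s^4+2s^3-s^2+10s-14>0$.

For $k\ge1$, define

$$\ell_k=\ell_0^{\,b^k},\qquad a_k=2^{-k-3}\ell_k,\qquad r_k=\ell_{k-1},\qquad w_k=2^k\sqrt{\ell_{k+1}} .$$

Fix $\ell_0$, depending only on $p$, so large that for all $k\ge1$,

$$a_k\ge3\ell_{k-1},\qquad 4w_{k+1}\le r_k,\qquad \ell_{k+2}/a_{k+1}\le\ell_{k+1}/r_k, \tag{12}$$

$$\ell_{k+1}^{q+1}r_k^{m-q}\le a_k^m,\qquad \ell_{k+1}\ell_{k+2}^qw_{k+1}^{m-q}\le a_k^m . \tag{13}$$

This is possible because (11) and $1<b^2<b+1$ give a strict inequality between the powers of $\ell_k$ in each case. The factors $2^{O(k)}$ are absorbed by the doubly exponential growth of $\ell_k$.

**The path.** The *windows* of level $k$ are the intervals $[j\ell_k-3a_k,j\ell_k]$, $j\in\mathbb Z$. Each consists of three *phases* of length $a_k$.

Fix a smooth nondecreasing function $H$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Within a phase, $h$ denotes $H$ evaluated at the elapsed fraction of that phase.

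A window is *active* if $j\ge1$ and it meets no window of a higher level. Each active window of level $k$ has an independent *secret*, uniform on $[0,a_k]^m$.

Let $\gamma_k(t)=0$ for $t\le0$. It changes only in the second phase of an active window of level $k$. There it equals $(1-h)z+hz'$, where $z$ is its previous value and $z'$ is the window's secret. Put

$$\Gamma_k=\sum_{i\ge k}\gamma_i,\qquad \Gamma=\Gamma_1,\qquad \varrho=\|y-\Gamma(t)\|_\infty .$$

The sums are locally finite, and $\|\Gamma-\Gamma_k\|_\infty\le r_k/2$. At most one $\gamma_i$ moves at any time. During any window of level $k$, the difference $\Gamma-\Gamma_k$ is constant.

**The wells.** Fix a smooth even function $\phi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $\phi'<0$ on $(1,2)$. Define the boxes

$$B(z,r)=\prod_{i=1}^m\phi\Big(\frac{y_i-z_i}r\Big),\qquad \mathrm{Wide}_k=B(\Gamma_k,r_k),\qquad \mathrm{Thin}_k=B(\Gamma,w_k).$$

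Outside the windows of level $k$, let $W_k=\mathrm{Wide}_k$. In every such window, active or not, let

$$W_k=\begin{cases}(1-h)\mathrm{Wide}_k+h\,\mathrm{Thin}_k&\text{in phase 1},\\ \mathrm{Thin}_k&\text{in phase 2},\\ B\big((1-h)\Gamma+h\Gamma_k,\ (1-h)w_k+hr_k\big)&\text{in phase 3}.\end{cases}$$

Call a function $U$ *admissible* if

$$\partial_{y_i}U=-\operatorname{sign}(y_i-\Gamma(t)_i)\,|\partial_{y_i}U|\ \text{ for all }i,\qquad \partial_tU\le C\|\nabla_yU\|_1 .$$

The sign condition rules out cancellation. So nonnegative combinations, and products of nonnegative admissible functions, are admissible with the same $C$.

**Lemma C.1.** Each $W_k$ is smooth and admissible. It equals $1$ for $\varrho\le w_k$ and $0$ for $\varrho\ge3r_k$. Moreover,

$$\|\nabla W_k\|\le\frac C{\max\{w_k,\varrho\}},\qquad \|\nabla^2W_k\|\le\frac C{w_k^2}.$$

Also, $\mathrm{Wide}_k=1$ for $\varrho\le r_k/2$.

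*Proof.* The formulas agree near phase boundaries. Each box used has a radius $r\in[w_k,r_k]$ and a center within sup-distance $\min\{r/2,r-w_k\}$ of $\Gamma(t)$. This gives the claims on values and signs, and shows that the box vanishes for $\varrho\ge3r$.

Its center and radius have first derivatives $O(1)$ and second derivatives $O(1/a_k)$. The chain rule gives $|\partial_tB|\le C\|\nabla_yB\|_1$, $\|\nabla B\|\le C/r$ and $\|\nabla^2B\|\le C/r^2$.

In phase 1, $\partial_tW_k$ has the additional term $h'(\mathrm{Thin}_k-\mathrm{Wide}_k)$. This term is nonpositive because $2w_k\le r_k/2$. The derivative bounds persist because $h'=O(1/a_k)$, $h''=O(1/a_k^2)$ and $a_k\ge3r_k$. ∎

**The objective.** Put $V_0=\mathrm{Thin}_1$ and $V_k=\prod_{i\ge k}W_i$ for $k\ge1$. These functions are admissible, and on any compact set $V_k=1$ for all large $k$. They increase with $k$. For $k=0$, this uses $\Gamma_1=\Gamma$ and $2w_1\le w_2$.

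In each window of level $k$, fix a deterministic *reset time* in the interior of phase 2. For $k\ge2$, choose it outside all windows of level $k-1$, which (12) permits.

Near this time, $V_k=V_{k-1}$ for every $y$. For $k=1$, both equal $\mathrm{Thin}_1$. For $k\ge2$, (12) shows that $W_{k-1}=\mathrm{Wide}_{k-1}$ equals $1$ on the support of $W_k=\mathrm{Thin}_k$.

Let $E_k(t)\in[\ell_k,3\ell_k]$ be $\ell_k$ plus the time since the last reset of level $k$. Let $f_0(0)=0$ and $f_0'(t)=H(t-R)-1$. Define

$$f(t,y)=f_0(t)+2\sum_{k\ge1}(V_k-V_{k-1})E_k(t). \tag{14}$$

Each jump of $E_k$ is multiplied by a function vanishing near that time, so $f$ is smooth.

**Lemma C.2.** For all values of the secrets, $\nabla f$ is $C$-Lipschitz and $f(0)-\inf f\le R+1$. There is $c_1>0$ such that $\|\nabla f\|<c_1$ implies $t>R$ and $\varrho\le2w_1$. Also,

$$\|\nabla f\|\le C+C\sum_{k\ge1}\ell_{k+1}\|\nabla W_k\|. \tag{15}$$

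*Proof.* We have $f(0)=0$ and $f\ge f_0\ge-R-1$. By continuity, it suffices to prove derivative bounds away from reset times. With $E_0=0$, summation by parts gives

$$f=f_0+2\sum_{k\ge0}(1-V_k)(E_{k+1}-E_k).$$

Here $0\le E_{k+1}-E_k\le3\ell_{k+1}$, and this difference is locally constant for $k\ge1$. The product rule gives (15). It also gives $\|\nabla^2V_k\|\le C/w_k^2$ for $k\ge1$, so $\|\nabla^2f\|\le C+C\sum_k4^{-k}$.

Admissibility yields

$$\partial_tf+C\|\nabla_yf\|_1\ge1-2V_0,\qquad \|\nabla_yf\|_1\ge2\ell_1\|\nabla_yV_0\|_1 .$$

The first inequality bounds $\|\nabla f\|$ below where $V_0\le1/4$, which includes $\varrho>2w_1$.

Now let $t\le R$. Where $\varrho\le w_1$, we have $\nabla f=(-1,0)$. By smoothness, $\|\nabla f\|\ge1/2$ where $\varrho\le w_1+c$. The remaining set $\{V_0\ge1/4,\ \varrho\ge w_1+c\}$ is a fixed compact set in the variable $y-\Gamma(t)$, and $\nabla_yV_0$ does not vanish on it. The second inequality completes the proof. ∎

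**The oracle.** Each call draws a threshold $G=(Q\zeta)^{1/q}$, with $\zeta$ uniform on $(0,1)$. It returns $o(\nabla f(x),G)$, where

$$o(g,G)=\frac{g\,\mathbf 1\{G\le\|g\|\}}{\theta(g)},\qquad \theta(g)=\min\{1,\|g\|^q/Q\},\qquad o(0,G)=0 .$$

This oracle is unbiased, and it is exact if $\theta\in\{0,1\}$. Otherwise its centered $p$th moment is at most $2\|g\|^p\theta^{1-p}=2Q^{p-1}$. Its noise level is therefore at most $2Q^{1/q}$.

### C.2 The Information in One Query

Call $\tau\ge0$ *clear* if it lies in none of the open intervals $(j\ell_k-4a_k,j\ell_k)$. Every window of level $k$ then either ends by $\tau$ or starts at least $a_k$ after $\tau$.

Let $\mathcal G_\tau$ be generated by the secrets of windows ending by $\tau$, and call the other secrets *future*. For $t\le\tau$, both $\Gamma(t)$ and $\nabla f(t,y)$ are $\mathcal G_\tau$-measurable.

**Lemma C.3.** Let $\tau$ be clear and let $x=(t,y)$ with $t>\tau$. There are a $\mathcal G_\tau$-measurable vector $\bar g$ and an event $A=A(\tau,x)$, determined by $\Gamma(t)$ and $G$, such that:

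1. outside $A$, the oracle returns $o(\bar g,G)$;
2. $\mathbb P(A\mid\mathcal G_\tau)\le C/(Q\lceil t-\tau\rceil)$;
3. $A$ occurs whenever $G\le1$ and $\varrho\le2w_1$.

*Proof.* Let $k$ be the highest level of a window starting in $(\tau,t]$, with $k=1$ if there is none. Then $t-\tau\le\ell_{k+1}$.

Near $x$, each $W_i$ with $i>k$ is a motionless, $\mathcal G_\tau$-measurable wide box. It equals $1$ for $\varrho\le r_{k+1}/2$. By (15) and Lemma C.1,

$$\|\nabla f\|\le C\ell_{k+1}/\max\{1,\varrho\}\qquad\text{if }\varrho\le3r_k . \tag{16}$$

Obtain $\bar f$ from (14) by replacing $V_0,\dots,V_k$ with zero, and put $\bar g=\nabla\bar f(x)$. Then $\bar g=\nabla f(x)$ if $\varrho>3r_k$, and $\|\bar g\|\le2$ otherwise. In each case below, outside $A$ the two gradients either agree or both have norm below $G$. This gives property 1. Property 3 is immediate from the definitions of $A$.

If $k=1$, take $A=\{G\le C\}$ and note that $t-\tau\le\ell_2$.

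Now let $k\ge2$, and let $I$ be the first window of level $k$ after $\tau$. It lies in $(\tau,\tau+\ell_k]$. As $\tau$ is clear, (12) shows that no window of a higher level meets this interval. So $I$ is active.

We use the following estimate. Suppose a future secret of level $i$ enters $\Gamma(t)$ with coefficient at least $1/2$. Then $\Gamma(t)$ has conditional density at most $(2/a_i)^m$. Since $m>q$,

$$\mathbb P(\varrho\le r,\ G\le D/\varrho\mid\mathcal G_\tau)\le\frac{(2/a_i)^m}Q\int_{\|z\|_\infty\le r}\frac{D^q\,dz}{\|z\|_\infty^q}\le\frac{CD^qr^{m-q}}{Qa_i^m}. \tag{17}$$

*Case 1: $t$ is later than phase 2 of $I$.* Take

$$A=\{\varrho\le3r_k,\ G\le C\ell_{k+1}/\varrho\}.$$

Here $\gamma_k(t)$ is a future secret or a convex combination of two future secrets. By (17) with $i=k$ and by (13), $\mathbb P(A\mid\mathcal G_\tau)\le C/(Q\ell_{k+1})$.

*Case 2: $t$ is in phase 1 or 2 of $I$.* Now $t-\tau\le\ell_k$. The interval of length $a_k\ge3\ell_{k-1}$ preceding $I$ lies after $\tau$. Its interior meets no window of level $k$ or higher, so it contains an active window of level $k-1$. No active window of that level meets $I$. Thus $\gamma_{k-1}(t)$ is a future secret.

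In phase 1, modify $\bar f$ by using $(1-h)\mathrm{Wide}_kV_{k+1}$ in place of $V_k$. This is still $\mathcal G_\tau$-measurable. In either phase, $\bar g=\nabla f(x)$ if $\varrho>3r_{k-1}$, because $W_{k-1}$ and $\mathrm{Thin}_k$ vanish there.

If $\varrho\le3r_{k-1}$, then $\mathrm{Wide}_k=1$ near $x$, and (12) gives

$$\|\bar g\|\le C\ell_{k+1}/a_k\le C\ell_k/\varrho .$$

If also $\varrho>2w_k$, then $\|\nabla W_k\|\le C/a_k$, so (15) gives $\|\nabla f\|\le C\ell_k/\varrho$ as well. For $\varrho\le2w_k$ we use (16). We may therefore take

$$A=\{\varrho\le3r_{k-1},\ G\le C\ell_k/\varrho\}\ \cup\ \{\varrho\le2w_k,\ G\le C\ell_{k+1}/\varrho\}.$$

Apply (17) with $i=k-1$, and both parts of (13) at index $k-1$. Each set has conditional probability at most $C/(Q\ell_k)$. ∎

### C.3 Arbitrary Randomized Methods

**Lemma C.4.** If $R,Q\ge C$, any method making at most $cRQ$ calls has $\|\nabla f(\hat x)\|\ge c_1$ with probability at least $1/2$. The probability includes the random secrets.

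*Proof.* Condition on the method's seed, and append $\lceil3Q\rceil$ queries at its output $\hat x$.

The times in $[0,u]$ that are not clear have measure at most $u\sum_k4a_k/\ell_k=u/2$. For each integer $v\ge0$, let $\tau_v$ be the first time by which the clear times have measure $v$. Then $\tau_v$ is clear, $\tau_v\le2v$, and $\tau_{v+j}\ge\tau_v+j$.

For the analysis, keep a counter $v$, initially $0$, and fix an integer $n_0\ge1$.

- If a query has $t>\tau_v$ and $A(\tau_v,x)$ occurs, the counter *jumps* by $\lceil t-\tau_v\rceil$.
- After $n_0$ queries at the same value without a jump, the counter increases by one.

Let $J_v$ be the size of the jump made from value $v$, or zero if there is none. We claim that

$$\mathbb EJ_v\le Cn_0/Q. \tag{18}$$

Fix $v$. Consider a simulated run in which any event that would make the counter jump above $v$ is treated as not occurring. The answer $o(\bar g,G)$ of Lemma C.3 is used for that query. Stop the simulation when its counter exceeds $v$.

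A jump ending at or below $v$ comes from a query with $t\le\tau_v$. So the simulation depends only on $\mathcal G_{\tau_v}$ and the thresholds. It makes the same queries as the real run until the real counter exceeds $v$.

The simulation makes at most $n_0$ queries with counter value $v$. Each is chosen independently of the future secrets and of its own threshold. Moreover, $J_v$ is at most the sum of $\lceil t-\tau_v\rceil\mathbf 1_{A(\tau_v,x)}$ over those queries with $t>\tau_v$. Property 2 of Lemma C.3 now gives (18).

Take $n_0=\lfloor c'Q\rfloor$, with $c'$ small enough that $\mathbb EJ_v\le1/8$. Put $M=\lfloor R/2\rfloor$. For suitable constants in the statement, the total number of queries is below $n_0M/2$. The counter can then reach $M$ only if $\sum_{v<M}J_v\ge M/2$. By Markov's inequality, this has probability at most $1/4$.

If $\|\nabla f(\hat x)\|<c_1$, Lemma C.2 shows that $\hat x$ has $t>R\ge\tau_M$ and $\varrho\le2w_1$. Except with probability at most $e^{-3}$, one appended query has $G\le1$. By property 3, the counter is at least $M$ after that query. Hence

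$$\mathbb P(\|\nabla f(\hat x)\|<c_1)\le1/4+e^{-3}<1/2 .\qquad\blacksquare$$

### C.4 Transfer to Any Partition and Proof of Theorem 3

Let $n=m+1\le d$. Define $U:\mathbb R^n\to\mathbb R^d$ by copying each coordinate $\lfloor d/n\rfloor$ times, dividing by $\sqrt{\lfloor d/n\rfloor}$, and padding with zeros. This is an isometry, and for every partition,

$$\mathsf S_{\mathcal P}(Uz)\ge\|Uz\|_1/\sqrt d\ge\|z\|/\sqrt{2n}.$$

Let $C_2$ be the smoothness constant in Lemma C.2. Set

$$s=\frac{4\sqrt{2n}\,\varepsilon}{c_1},\qquad R=\frac{\Delta L}{C_2s^2}-1,\qquad Q=\Big(\frac\sigma{2s}\Big)^q,\qquad F(x)=\frac{C_2s^2}L\,f\Big(\frac{LU^\top x}{C_2s}\Big).$$

The oracle for $F$ applies $sU$ to the answer for $f$. For every value of the secrets, this is an instance with parameters $\Delta,L,\sigma$. If $c_p$ is small enough, then $R$ and $Q$ are large enough for Lemma C.4, and $RQ\ge cR_\varepsilon Q_\varepsilon$.

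A method for $F$ yields a method for $f$ with the same number of calls. With at most $cRQ$ calls, Lemma C.4 gives

$$\mathbb E\,\mathsf S_{\mathcal P}(\nabla F(\hat x))\ge\frac12\cdot\frac{sc_1}{\sqrt{2n}}=2\varepsilon$$

on average over the secrets. Some fixed choice of the secrets therefore has expected error greater than $\varepsilon$. ∎
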